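\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}

\title{On Optimal Source-Dependent Jamming of Scale Mixture Sources\\
Over an Additive Noise Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-delay jamming under mean squared error, when the jammer observes a finite-variance source and the transmitter and receiver share randomness. Under a matching condition, Akyol, Rose and Ba\c{s}ar proposed a saddle point consisting of a randomized linear code and source-independent jamming noise. That condition is restrictive and, as originally stated, not sufficient. Using source-dependent jamming, we prove that the same code is exactly optimal in two non-Gaussian settings. First, for scale mixtures of the semicircle law, which include the Gaussian scale mixtures, a saddle point results whenever the jammer can make the source and the total noise uncorrelated and jointly elliptical at full power. Without channel noise it can do so at all power levels. Second, for Gaussian scale mixtures with bounded density and exponential or heavier tails, no matching is needed. For every transmitter power and every channel noise with an exponential moment, the code belongs to an exact saddle point once the jamming power exceeds a finite threshold. For Laplace and logistic sources the exponential moment is also necessary.
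\end{abstract}

\section{Introduction}

A basic question in communication and control is when a linear code is the best defense against a power constrained jammer. For a Gaussian source and channel, a linear code with a secret random sign is optimal, and the jammer's best strategy is independent Gaussian noise \cite{basar83,basar85}. Akyol, Rose and Ba\c{s}ar \cite{arb13} proposed an extension to non-Gaussian sources and channels. Their jammer again ignores the source, and its characteristic function must solve a matching equation. For many standard pairs, such as a Laplace source on a Gaussian channel, this equation has no solution at any power level.

We keep the model of \cite{arb13}, but let the jammer use its observation of the source. Correlation with the source is useless against the random sign. Making the \emph{size} of the jamming signal depend on the source is not. Our contributions are the following.
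\begin{itemize}
\item For scale mixtures of the semicircle law, we prove that a two-dimensional ``elliptical matching condition'' gives a saddle point at every transmitter power. The condition always holds when there is no channel noise, and it contains the Gaussian case (Theorems \ref{main} and \ref{cases}).
\item For every symmetric unimodal source and no channel noise, we show that the linear code is within a factor $\pi^2/9$ of optimal (Theorem \ref{unimodal}).
\item We remove matching altogether for Gaussian scale mixtures with bounded density and exponential or heavier tails. The channel noise may be any law with an exponential moment, provided the jammer is strong enough (Theorem \ref{robust}).
\item For Laplace and logistic sources, we show that the linear code belongs to a saddle point at some jamming power if and only if the channel noise has an exponential moment (Theorem \ref{iff}).
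\end{itemize}

Section II defines the game, and Section III discusses earlier results. Section IV reduces the saddle point property to one inequality. Section V gives the elliptical saddle point and Section VI its consequences. Section VII treats channels that do not match, and Section VIII lists what remains open.

\section{Problem Definition}

We write $F_X$ for the characteristic function of $X$, $f_X$ for its density, $\phi_v$ for the $\mathcal N(0,v)$ density, and $G$ for a standard normal variable. The Fourier transform of $p(x,w)$ is $\hat p(\omega,\nu)=\iint e^{\mathrm i(\omega x+\nu w)}p\,dx\,dw$, and $\D=\omega\partial_\nu-\nu\partial_\omega$ is the angular derivative. All mappings are Borel.

The source $X$ and the channel noise $N$ have zero means and finite variances $\sigma_X^2>0$ and $\sigma_N^2\ge0$. A \emph{jammer} is a conditional law of $Z$ given $X$ with $\E\{Z^2\}\le P_A$. The noise $N$ is independent of $(X,Z)$, and $W=Z+N$ is the total noise. A \emph{code} consists of a shared random key $\Theta$, independent of $(X,Z,N)$, and mappings
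\[
Y=g(X,\Theta),\qquad \hat X=h(U,\Theta),\qquad U=Y+W,
\]
with $\E\{Y^2\}\le P_T$. Both power limits are positive. The cost is $J=\E\{(X-\hat X)^2\}$. A code and a jammer form a \emph{saddle point} if the code minimizes $J$ against that jammer and the jammer maximizes $J$ against that code. A jammer \emph{enforces} $D$ if every code has $J\ge D$ against it.

Put $\sigma_W^2=P_A+\sigma_N^2$ and
\[
\beta=\frac{\sigma_W^2}{P_T},\quad a=\frac1{1+\beta},\quad b=1-a,\quad
\alpha_T=\frac{\sqrt{P_T}}{\sigma_X},\quad
D_L=b\sigma_X^2=\frac{\sigma_X^2(P_A+\sigma_N^2)}{P_T+P_A+\sigma_N^2}.
\]
The \emph{randomized linear code} uses a fair sign $\gamma$ as its key:\footnote{The decoder printed in \cite{arb13} omits the factor $\gamma\alpha_T$.}
\begin{equation}\label{code}
Y=\gamma\alpha_TX,\qquad \hat X=\gamma aU/\alpha_T .
\end{equation}
Unless stated otherwise, lemmas and proofs use units in which $\sigma_X=\sigma_W=1$. Then $\alpha_T=\sqrt{a/b}$, the decoder gain is $\sqrt{ab}$, $P_T+1=1/b$, and $D_L=b$.

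\section{Prior Work}

\subsection{Gaussian Jamming Problem}

\begin{theorem}[\cite{basar83,basar85}]\label{gauss}
If $X$ and $N$ are Gaussian, the code \eqref{code} and $Z\sim\mathcal N(0,P_A)$, independent of $X$, form a saddle point with cost $D_L$.
\end{theorem}

The proof compares the rate-distortion function with capacity. That comparison gives a bound strictly below $D_L$ for every non-Gaussian source.

\subsection{Matching Condition}

Theorem 5 of \cite{arb13} asserts that the code \eqref{code} forms a unique saddle point with a jammer that is independent of $X$ and satisfies
\begin{equation}\label{old}
F_Z(\nu)F_N(\nu)=F_X^\beta(\alpha_T\nu).
\end{equation}
The approach is developed further in \cite{ar13,arb15} and applied to autoencoders in \cite{eg25}. For independent $X$ and $W$, condition \eqref{old} characterizes linearity of $\E\{X\mid\alpha_TX+W\}$ \cite{avr12}. It is therefore \emph{necessary} for an independent jammer to enforce $D_L$. Sufficiency is taken in \cite{arb13} from \cite{avrr14}, but it does not hold in general.

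\begin{remark}
Let $X,Z,N$ be independent centered unit exponentials and let $P_T=P_A=1$. Then \eqref{old} holds with $\beta=2$. The encoder $-X$ and the decoder $-U/3$ have cost $D_L$. However, $\E\{(X+U/3)U^2\}=8/3\ne0$, so adding a small quadratic term to the decoder brings the cost below $D_L$. Thus \cite[Theorem 5]{arb13} is false as stated. We do not use it.
\end{remark}

\begin{remark}
Some restriction on the source is needed even when the jammer uses $X$. Let $X=\pm1$, $N=0$, $P_T=1$ and $P_A<1$. Send $\gamma X$ and clip $\gamma U$ to $[-1,1]$. The error is zero for one value of $\gamma$ and at most $|Z|$ for the other. Hence $J\le P_A/2<D_L$ for every jammer.
\end{remark}

\subsection{Elliptical Laws and Rearrangements}

Elliptical laws have linear regressions \cite{chs81} and are characterized by this property \cite{eaton86}. They have long been used to extend linear estimators \cite{chu73} and linear trading equilibria \cite{fv93} beyond Gaussian models. Here linear regression would only show that the linear encoder and decoder are best responses to each other, whereas we need joint optimality.

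For joint optimality we use the bathtub principle \cite[Theorem 1.14]{ll01}: among planar sets of a given area, the centered disc minimizes $\iint(x^2+w^2)\,dx\,dw$, uniquely up to null sets. The idea of bounding a quadratic energy over area preserving maps in this way is that of Gardner's bound in plasma physics \cite{gardner63}. Lemma \ref{dual} below is a variant of the related energy--Casimir method \cite{hmrw85}.

\section{Bounds Based on Linearity}

The upper bound is the sign randomization argument of \cite{basar85,arb13}.

\begin{lemma}\label{upper}
The code \eqref{code} has $J\le D_L$ against every jammer.
\end{lemma}
\begin{proof}
The error is $bX-\gamma\sqrt{ab}\,W$, so $J=b^2+ab\,\E\{W^2\}\le b$.
\end{proof}

For the lower bound, associate with deterministic mappings $g,h$ the map
\begin{equation}\label{T}
T(x,w)=\Big(\frac{x-h(u)}{\sqrt b},\ \sqrt b\,u\Big),\qquad u=g(x)+w .
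\end{equation}
It is composed of two shears and a linear map of determinant one. By Fubini's theorem it is an area preserving bijection, however irregular $g$ and $h$ may be. For \eqref{code} with $\gamma=1$ it is the rotation
\begin{equation}\label{rot}
(t,y)=(\sqrt b\,x-\sqrt a\,w,\ \sqrt a\,x+\sqrt b\,w).
\end{equation}
Call a square integrable pair $(X,W)$ \emph{linearizing} if $\E\{W\mid X\}=0$ and
\begin{equation}\label{lin}
\E\{|T(X,W)|^2\}\ge\E\{X^2+W^2\}\qquad\text{for all }g,h .
\end{equation}

\begin{lemma}\label{lower}
Let $(X,Z)$ be independent of $N$, and let $(X,Z+N)$ be linearizing. Then $\E\{Z^2\}=P_A$, and this jammer and the code \eqref{code} form a saddle point with cost $D_L$.
\end{lemma}
\begin{proof}
The rotation \eqref{rot} gives equality in \eqref{lin}. Hence $\sqrt{ab}$ is the best linear decoder gain for the encoder $\alpha_TX$, which means $\sqrt{ab}=\alpha_T/(\alpha_T^2+\E\{W^2\})$. It follows that $\E\{W^2\}=1$ and $\E\{Z^2\}=P_A$.

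For any code, $\E\{YW\}=0$, so $\E\{U^2\}\le1/b$. Apply \eqref{lin} for each value of the key and average. This gives $J/b+b\,\E\{U^2\}\ge2$, hence $J\ge b$. Lemma \ref{upper} completes the proof.
\end{proof}

\section{Main Result}

Let $(\xi_1,\xi_2)$ be uniform on the unit disc, so that $\xi_1$ has the semicircle law. Let $\mathcal C$ be the class of laws of $S\xi_1$, where $S\ge0$ is square integrable and independent of $(\xi_1,\xi_2)$.

A planar density that is a nonincreasing function of the radius is a mixture of uniform densities on centered discs. Its marginal therefore lies in $\mathcal C$ if it has finite variance. In particular, $\mathcal C$ contains the densities proportional to $(1-x^2)_+^k$ for $k\ge1/2$. It also contains every \emph{Gaussian scale mixture} $\sqrt V G$, where $V\ge0$ is integrable and independent of $G$. The Laplace, logistic and finite-variance Student laws are of this form \cite{am74}.

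\begin{theorem}\label{main}
Let the source lie in $\mathcal C$. Suppose that a characteristic function $F_{X,Z}$ satisfies the elliptical matching condition
\begin{equation}\label{new}
F_{X,Z}(\omega,\nu)\,F_N(\nu)=F_X\Big(\sqrt{\omega^2+\nu^2\sigma_W^2/\sigma_X^2}\Big).
\end{equation}
Then, for every $P_T$, the code \eqref{code} and the jammer defined by $F_{X,Z}$ form a saddle point with cost $D_L$. If moreover $X$ is a Gaussian scale mixture with $V>0$, the code in every saddle point agrees almost everywhere with \eqref{code}, for a fair sign $\gamma$ determined by its key.

Conversely, for any source and noise, a jammer that enforces $D_L$ for every $P_T$ satisfies \eqref{new}.
\end{theorem}

\begin{proof}
\emph{Saddle point.} The pair $S(\xi_1,\xi_2)$ is rotation invariant, so its characteristic function is $F_X(\sqrt{\omega^2+\nu^2})$. By \eqref{new} we may take $(X,W)=S(\xi_1,\xi_2)$, and then $\E\{W\mid X\}=0$. Given $S=s>0$, the point $(X,W)$ is uniform on a centered disc, while $T(X,W)$ is uniform on a set of the same area. The bathtub principle gives
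\begin{equation}\label{disc}
\E\{|T(X,W)|^2\mid S=s\}\ge\E\{X^2+W^2\mid S=s\}.
\end{equation}
This is trivial for $s=0$. Averaging gives \eqref{lin}, and Lemma \ref{lower} applies.

\emph{Uniqueness of the code.} All saddle points have the same cost, so the code in any of them has $J\le D_L$ against every jammer. Against the jammer above, it must give equality in \eqref{lin} for almost every key. Fix such a key.

When $V>0$, the variable $S$ has a positive density on $(0,\infty)$. Equality in \eqref{disc} then shows that $T$ maps almost every centered disc onto itself, up to null sets. Thus $|T(x,w)|^2=x^2+w^2$ almost everywhere. Substituting $w=u-g(x)$, we find that $u\,g(x)-x\,h(u)/b$ is almost everywhere a function of $x$ plus a function of $u$. Subtracting this identity at two typical values of $u$ shows that $g$ is affine almost everywhere. Two typical values of $x$ show the same for $h$. So $T$ is a linear isometry, which forces $g(x)=\gamma\alpha_Tx$ and $h(u)=\gamma\sqrt{ab}\,u$ with $\gamma=\pm1$.

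To see that the sign is fair, take $Z=cX+\sqrt{P_A-c^2}\,G'$, where $c^2<P_A$ and $G'$ is an independent standard normal variable. Both $X$ and $U$ have densities given the key, so the cost is $D_L-2bc\sqrt{ab}\,\E\{\gamma\}$. Since $c$ can have either sign, $\E\{\gamma\}=0$.

\emph{Converse.} If a jammer enforces $D_L$, the code \eqref{code} is a best response by Lemma \ref{upper}. Its decoder is then the conditional mean, so
\[
\E\{(X-\alpha W)e^{\mathrm i\nu(\alpha X+W)}\}=0\qquad\text{for }\alpha=\pm\alpha_T\text{ and all }\nu .
\]
Hence $\D F_{X,W}=0$ on the lines $\omega=\pm\alpha_T\nu$. As $P_T$ varies, these lines fill a dense subset of the plane. So $F_{X,W}$ is rotation invariant (compare \cite{eaton86}), which is \eqref{new}.
\end{proof}

\begin{remark}
The jammer \eqref{new} does not need to know $P_T$. It is uncorrelated with the source. It can be independent of the source only if $X$ is Gaussian, since a rotation invariant pair with independent components is Gaussian.
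\end{remark}

\section{Implications of the Main Result}

We first verify \eqref{new} in three settings. The second contains Theorem \ref{gauss}.

\begin{theorem}\label{cases}
In each of the following cases, for every $P_T$, the code \eqref{code} belongs to a saddle point with cost $D_L$.
\begin{enumerate}
\item[(a)] The source lies in $\mathcal C$ and $N=0$.
\item[(b)] $N$ is Gaussian and $X=X_0+X_1$, where $X_0$ has a law in $\mathcal C$ and $X_1$ is an independent centered Gaussian variable of variance at least $\sigma_X^2\sigma_N^2/\sigma_W^2$.
\item[(c)] $N$ is Laplace, $X$ is Student with $k>2$ degrees of freedom, and
\[
\frac{\sigma_N^2}{P_A+\sigma_N^2}\le\frac{8(k-2)(k+4)}{(k+2)(k+3)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $(X,Z)=S(\xi_1,\xi_2)$.

(b) Write $X_0=S\xi_1$ and take $Z=S\xi_2+Z_1$, where $Z_1$ is independent, centered and Gaussian, with variance $\E\{X_1^2\}-\sigma_N^2$. The density of $(X,W)$ is a nonincreasing function of the radius. Indeed, the convolution of the indicators of two centered discs has this property, and mixing preserves it. So the source lies in $\mathcal C$ and \eqref{new} holds.

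(c) Use units with $\sigma_X^2=\sigma_W^2=k/(k-2)$. The required density of $(X,W)$ is $p\propto A^{-(k+2)/2}$, where $A=k+x^2+w^2$. Since $1/F_N=1+\sigma_N^2\nu^2/2$, we need $p-\frac12\sigma_N^2\partial_w^2p\ge0$. This follows from the hypothesis and
\[
\frac{\partial_w^2p}{p}=(k+2)\frac{(k+4)w^2-A}{A^2}
\le(k+2)\frac{(k+3)A-k(k+4)}{A^2}\le\frac{(k+2)(k+3)^2}{4k(k+4)}.\qedhere
\]
\end{proof}

\begin{remark}
For a Gaussian scale mixture and $N=0$, the optimal jammer is simple. It draws $V$ from its posterior given $X$ and sends centered Gaussian noise of variance $P_AV/\sigma_X^2$. In case (c) with $k=5$, it suffices that $P_A\ge1.08\,\sigma_N^2$.
\end{remark}

Outside $\mathcal C$, the same argument still limits the gain from nonlinear coding.

\begin{theorem}\label{unimodal}
If $X$ is symmetric and unimodal and $N=0$, some jammer enforces $(9/\pi^2)D_L$ for every $P_T$.
\end{theorem}
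\begin{proof}
A symmetric unimodal law is a scale mixture of centered uniform laws. Take $(X,Z)$ to be the corresponding mixture of uniform laws on centered squares. The second moment of a disc is $3/\pi$ times that of a square of equal area. Use \eqref{T} with any $\lambda>0$ in place of $b$. The arguments for \eqref{disc} and Lemma \ref{lower} give $J/\lambda+\lambda/b\ge6/\pi$. Now set $\lambda=3b/\pi$.
\end{proof}

\section{The Non-matching Case}

Conditions \eqref{old} and \eqref{new} both require division by $F_N$. This is impossible, for example, for a Laplace source with Gaussian or uniform channel noise. We now show that the saddle point can nevertheless be exact.

\begin{theorem}\label{robust}
Let $X=\sqrt VG$ be a Gaussian scale mixture such that
\begin{equation}\label{hyp}
\E\{V^{-1/2}\}<\infty,\qquad f_X(x)\ge c_1e^{-c_2|x|}\ \text{ for all }x,
\end{equation}
for some $c_1,c_2>0$. For each $\beta_0>0$ there is $\kappa>0$, depending only on the source and $\beta_0$, with the following property. Whenever $\beta\ge\beta_0$ and
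\begin{equation}\label{noise}
\E\Big\{\exp\frac{|N|}{\kappa\sqrt{P_A}}\Big\}\le2,
\end{equation}
the code \eqref{code} belongs to a saddle point with cost $D_L$. If also $\E\{V^{-5/2}\}<\infty$, one $\kappa$ works for all $\beta>0$, that is, for all transmitter powers.
\end{theorem}

The Laplace law satisfies \eqref{hyp}. The logistic and finite-variance Student laws satisfy \eqref{hyp} and the stronger moment condition, which is equivalent to $\int\omega^4F_X(\omega)\,d\omega<\infty$.

The proof has three ingredients. Subsection A gives a test for \eqref{lin} that does not require rotation invariance. Subsection B constructs a perturbation that passes the test with a margin, and bounds the effect of other perturbations. Subsection C removes the channel noise, with an error that fits inside the margin. Below, $c$ and $C$ are positive constants that may change from line to line. In bounds on functions of $(x,w)$ we write $\rho=x^2+w^2$.

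\subsection{A Sufficient Condition}

A \emph{potential} for a function $p(x,w)$ is a function $\Pi(x,\rho)$ on $\mathbb R\times[0,\infty)$ such that
\[
p(x,w)=-\partial_\rho\Pi(x,x^2+w^2).
\]
We require $\Pi$ to be $C^2$ in $\rho$, with $|\Pi|$ bounded by an integrable function of $\rho$ alone. Define
\begin{equation}\label{Lambda}
\Lambda(\hat x,y)=\int\Pi(\hat x+\sqrt b\,t,\ t^2+y^2)\,dt
=\frac1{\sqrt b}\int\Pi\Big(x,\frac{(x-\hat x)^2}{b}+y^2\Big)dx
\end{equation}
and $\Gamma(\hat x,y)=\Lambda(\hat x,y)-\Lambda(\sqrt a\,y,y)$. These depend linearly on $\Pi$. Bounds on $\Gamma$ are meant for almost every $y$ and all $\hat x$.

\begin{lemma}\label{dual}
Suppose that a square integrable pair $(X,W)$ has a density $p$ with a potential satisfying $\partial_\rho^2\Pi\ge0$ and $\Gamma\le0$. Then $(X,W)$ is linearizing.
\end{lemma}
\begin{proof}
Since $p$ is even in $w$, we have $\E\{W\mid X\}=0$. Convexity in $\rho$ gives
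\[
p(x,w)\big(|T(x,w)|^2-x^2-w^2\big)\ge\Pi(x,x^2+w^2)-\Pi(x,|T(x,w)|^2).
\]
Integrate over $(x,w)$. By the rotation \eqref{rot}, the first term on the right integrates to $\int\Lambda(\sqrt a\,y,y)\,dy$. By the substitution $(t,y)=T(x,w)$, the second integrates to $\int\Lambda(h(y/\sqrt b),y)\,dy$. Both integrals converge absolutely. Their difference is $-\int\Gamma(h(y/\sqrt b),y)\,dy\ge0$.
\end{proof}

\subsection{Balanced Perturbations}

For $0<v\le s$, call $[v,s]=\phi_v(x)\phi_s(w)$ a \emph{component}. It has the potential
\begin{equation}\label{pot}
\Pi(x,\rho)=\frac1\pi\sqrt{\frac sv}\,\exp\Big(-\frac{(s-v)x^2}{2vs}-\frac{\rho}{2s}\Big).
\end{equation}
Put $\tau=av+bs$, $\lambda=(s-v)/(2s\tau)$ and $\psi=\hat x^2-ay^2$. A Gaussian integral gives $\Lambda=2s\,\phi_\tau(y)e^{-\lambda\psi}$, and therefore
\begin{equation}\label{gam}
\Gamma=-\frac{s-v}{\tau}\,\phi_\tau(y)\int_0^\psi e^{-\lambda z}dz .
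\end{equation}
In particular, $\Gamma=0$ for $[v,v]$.

Call a function $r$ \emph{balanced} if $\D\hat r=0$ on the line $\mathcal L=\{\eta(\sqrt a,\sqrt b):\eta\in\mathbb R\}$. On this line,
\[
\D\widehat{[v,s]}=-(s-v)\sqrt{ab}\,\eta^2e^{-\tau\eta^2/2}.
\]
So a combination of components is balanced if, for each value of $\tau$, its coefficients weighted by $s-v$ sum to zero. Hence $[v,v]$ and the following combinations are balanced:
\begin{align*}
\Sigma_j&=2[j(1+b),j(2+b)]-[j,3j]+[j,j]-2[j(1+b),j(1+b)],&&j=1,2,\dots,\\
\Delta_v&=4[v,v+3]-6[v+b,v+b+2]-3[v,v+2]+6[v+b,v+b+1],&&0<v\le1 .
\end{align*}
Their $x$-marginals are $0$ and $\phi_v$, respectively. We will use $\Delta_v$ in place of $[v,v]$ when the latter is too narrow in $w$ to contain the channel noise.

The combination $\Sigma_j$ supplies the margin. By \eqref{gam}, with $\tau=j(1+2b)$,
\[
\Gamma_{\Sigma_j}=-\frac{2j}{\tau}\phi_\tau(y)\int_0^\psi\big(e^{-\lambda_1z}-e^{-\lambda_2z}\big)dz,
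\qquad \lambda_1=\frac1{(4+2b)\tau},\quad\lambda_2=\frac1{3\tau}.
\]
The integrand has the sign of $z$. Moreover $j\le\tau\le3j$, $\lambda_2\le1/3$ and $\lambda_2-\lambda_1\ge1/(36j)$. Keeping only $|z|\le1$, we obtain, with an absolute constant $c$,
\begin{equation}\label{margin}
\Gamma_{\Sigma_j}\le-c\,j^{-3/2}e^{-y^2/(2j)}\min(1,\psi^2).
\end{equation}

We treat the two parts of Theorem \ref{robust} together. For the first part, put $I=0$, assume $\beta\ge\beta_0$, and let constants depend on $\beta_0$. For the second, put $I=4$. Constants never depend on $\beta$ in any other way. Given $K\ge1$, define
\[
\|r\|=\max_{i\le I,\ j\le6}\ \sup_{x,w}\ e^{K\sqrt\rho}\,|\partial_x^i\partial_w^jr(x,w)|,
\]
where the indicated derivatives are required to be continuous.

\begin{lemma}\label{absorb}
Let $r$ be real, balanced and even in each variable, with $\|r\|<\infty$. Then $r$ has a potential such that
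\[
|\partial_\rho^2\Pi|\le C\|r\|e^{-K\sqrt\rho/2},\qquad
|\Gamma|\le C\|r\|e^{-K|y|/4}\min(1,\psi^2).
\]
The constant $C$ depends only on $K$ and, when $I=0$, on $\beta_0$.
\end{lemma}
\begin{proof}
We use an elementary fact about even functions \cite{whitney43}. If $k(w)=\tilde k(w^2)$ is $C^{2j}$, then $\tilde k$ is $C^j$ on $[0,\infty)$ and
\begin{equation}\label{even}
|\tilde k^{(j)}(w^2)|\le\sup_{|w'|\le|w|}|k^{(2j)}(w')| .
\end{equation}
It follows by iterating the identity $\tilde k'(w^2)=\frac12\int_0^1k''(\theta w)\,d\theta$.

Assume $\|r\|=1$. For $\zeta\ge0$ let $\Omega(x,\zeta)=\int_\zeta^\infty r(x,\sqrt{\zeta'})\,d\zeta'$. For $\zeta<0$ let $\Omega$ be its Taylor polynomial of degree four at $\zeta=0$, multiplied by a fixed smooth cutoff that equals one near $0$ and vanishes for $\zeta\le-1$. Put $\Pi(x,\rho)=\Omega(x,\rho-x^2)$.

Use the chain rule for $\zeta\ge1$, and \eqref{even} for $|\zeta|\le1$. For $i\le I$, $j\le4$ and $\rho=x^2+\zeta\ge0$, they give
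\[
|\partial_x^i\partial_\zeta^j\Omega|\le C(1+\sqrt\rho)e^{-K\sqrt\rho}.
\]
Since $x^2\le\rho+1$ on the support of $\Pi$, it follows that
\[
|\partial_\rho^j\Pi|+|\partial_x^i\Pi|\le Ce^{-K\sqrt\rho/2}\qquad(j\le4,\ i\le I).
\]
So $\Pi$ is a potential for $r$, and the first claim holds.

Differentiate the first integral in \eqref{Lambda} if $I=4$, and the second if $I=0$. Using $\sqrt{t^2+y^2}\ge(|t|+|y|)/2$, we get
\begin{equation}\label{lamder}
|\partial_{\hat x}^j\Lambda|\le Ce^{-K|y|/4}\qquad(j\le4).
\end{equation}
The second integral also gives
\[
\partial_{\hat x}\Lambda(\sqrt a\,y,y)=\frac2{\sqrt b}\int t\;r(\sqrt a\,y+\sqrt b\,t,\ \sqrt b\,y-\sqrt a\,t)\,dt .
\]
The Fourier transform of the right side in $y$, at frequency $\eta\ne0$, is a constant multiple of $\eta^{-1}\D\hat r(\eta\sqrt a,\eta\sqrt b)=0$. So this derivative vanishes for almost every $y$.

The function $\Lambda$ is even in $\hat x$. Regard it as a function of $\hat x^2$. For almost every $y\ne0$ its first derivative vanishes at $ay^2$. By \eqref{even} and \eqref{lamder}, its second derivative is at most $Ce^{-K|y|/4}$ in modulus. Taylor's formula gives $|\Gamma|\le C\psi^2e^{-K|y|/4}$. Finally, \eqref{lamder} with $j=0$ gives $|\Gamma|\le Ce^{-K|y|/4}$.
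\end{proof}

\subsection{Removing the Channel Noise}

We invert $F_N$ approximately by a truncated Neumann series, as in van Cittert's deconvolution method \cite{vc31}. An extra term restores the balance exactly, without changing the source.

\begin{lemma}\label{deconv}
Fix $K\ge1$ and $0<v_0\le1$. There is $C=C(K,v_0)$ such that the following holds for all $\kappa\le1/C$. Let $\E\{e^{|N|/\kappa}\}\le2$ and $\ell\ge v_0$. Then there is a function $M_\ell(\omega,\nu)$ with two properties.
\begin{enumerate}
\item[(i)] $M_\ell(\omega,0)=1$. The product $F_N(\nu)M_\ell$ is real and even in each variable, and $\D(F_NM_\ell)=0$ on $\mathcal L$.
\item[(ii)] Let $v\le s$ and $\ell\le s\le4\ell$. The functions defined by $\hat q=\widehat{[v,s]}M_\ell$ and $\hat p=\hat qF_N$ are real, and
\[
\|p-[v,s]\|\le C\kappa^2\big(1+v^{-(I+1)/2}\big),\qquad
|q-[v,s]|\le C\kappa^2\big([v,s]+v^{-1/2}e^{-K\sqrt\rho}\big).
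\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $n=\lceil\ell\rceil+1\ge2$, and define the following functions of $\nu$:
\begin{gather*}
F_0=F_N(\nu)F_N(-\nu),\qquad H=F_0(\nu)F_N(-\nu),\qquad F=F_0^2,\qquad R=(1-F)^n,\\
Q=H\sum_{k=0}^{n-1}(1-F)^k,\qquad B=\frac{4n}{\ell}(1-F)^{n-1}F_N(-\nu)\frac{F_0'(\nu)}{\nu}.
\end{gather*}
Set
\[
M_\ell=Q(\nu)+B(\nu)\Big(1-e^{-\ell(b\omega^2-a\nu^2)/4}\Big).
\]
We have $Q(0)=1$ and $B(0)=0$. The functions $F_NQ=1-R$ and $F_NB=-2R'/(\ell\nu)$ are real and even. On $\mathcal L$ the last bracket vanishes and has angular derivative $-\ell\omega\nu/2$. Thus $\D(F_NM_\ell)=-\omega R'+\omega R'=0$ there, which proves (i). Since $M_\ell(-\omega,-\nu)=\overline{M_\ell(\omega,\nu)}$, the functions $p$ and $q$ are real.

\emph{A contour estimate.} Let $\kappa\le1/(8K)$. Each of $F_N,F_0,H,F$ is the characteristic function of a zero mean sum of at most four independent copies of $\pm N$. In the strip $|\operatorname{Im}\nu|\le4K$, each is therefore analytic and bounded by $16$, with second derivative bounded by $C\kappa^2$. In this strip,
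\[
|1-F|+|1-H|\le C\kappa^2|\nu|^2,\qquad |F_0'(\nu)/\nu|\le C\kappa^2 .
\]
Say that an analytic function $L$ has \emph{order} $k$ if $|L(\nu)|\le(C\kappa^2(1+|\nu|^2))^k$ in the strip. Because $n/\ell\le1+2/v_0$, the functions $R$, $B$ and $F_NB$ have order $n$. The function $Q-1$ is a sum of terms of orders $1,1,2,\dots,n-1$.

Let $L$ have order $k$ with $1\le k\le n$, let $s'\ge\ell/2$, and let $f$ be the inverse transform of $L(\nu)e^{-s'\nu^2/2}$. Move the contour to $\operatorname{Im}\nu=-\theta\operatorname{sgn}w$. This gives
\begin{equation}\label{contour}
|f^{(j)}(w)|\le(C\kappa^2)^k\,(s')^{-1/2}\,e^{s'\theta^2/2-\theta|w|}\qquad(j\le6,\ 0\le\theta\le4K).
\end{equation}
Here we used Minkowski's inequality and $(k+3)/s'\le2+10/v_0$, which yield
\[
\E\{(1+16K^2+G^2/s')^{k+3}\}\le\big(1+16K^2+2(k+3)/s'\big)^{k+3}\le C^k .
\]

\emph{Terms containing $R$, $B$ or $F_NB$.} Each such term of $p$ or $q$ has the form $\pm\phi_{v'}(x)f(w)$ with $k=n$. The pair $(v',s')$ is either $(v,s)$ or $(v+b\ell/2,\ s-a\ell/2)$. So $v\le v'\le5\ell$ and $\ell/2\le s'\le4\ell$. For $i\le4$,
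\begin{equation}\label{phi}
|\phi_{v'}^{(i)}(x)|\le Cv^{-(i+1)/2}e^{-x^2/(4v')}\le Cv^{-(i+1)/2}e^{K^2v'-K|x|}.
\end{equation}
Combine this with \eqref{contour} at $\theta=K$. The derivative $\partial_x^i\partial_w^j$ of the term is bounded by
\[
Cv^{-(i+1)/2}\,e^{7K^2\ell}(C\kappa^2)^n\,e^{-K(|x|+|w|)} .
\]
Since $n-1\ge\ell$, we have $e^{7K^2\ell}(C\kappa^2)^n\le C\kappa^2$ for small $\kappa$, uniformly in $\ell$. All terms of $p-[v,s]$ are of this type, so the first bound in (ii) follows.

\emph{The term containing $Q-1$.} This is the only other term of $q-[v,s]$. Summing \eqref{contour} over the orders bounds it by
\[
C\kappa^2\phi_v(x)\,s^{-1/2}e^{s\theta^2/2-\theta|w|}.
\]
If $|w|\le4Ks$, take $\theta=|w|/s$ to obtain $C\kappa^2[v,s]$. Otherwise take $\theta=4K$. The exponent is then at most $-4K^2s-K|w|$, and \eqref{phi} with $v'=v\le s$ gives the bound $C\kappa^2v^{-1/2}e^{-K(|x|+|w|)}$.
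\end{proof}

\subsection{Jamming Setting}

\begin{proof}[Proof of Theorem \ref{robust}]
Let $\mu$ be the law of $V$. For a superposition $p$ of components, let $|p|_*$ be the same superposition with each coefficient replaced by its absolute value. We choose $K_0$, $K$, $\varepsilon$, $\delta$, $v_0$ and $\kappa$, in that order.

\emph{Step 1: the rotation invariant part.} Put $m(\rho)=\E\{V^{-2}e^{-\rho/(2V)};\,V\ge1\}$. For $|x|\ge1$ and $v<1$ we have $\phi_v(x)\le\phi_1(x)$. Jensen's inequality therefore gives
\[
m(4x^2)\ge\big(\E\{\phi_V(x);\,V\ge1\}\big)^4\ge\big(f_X(x)-\phi_1(x)\big)_+^4\qquad(|x|\ge1).
\]
By \eqref{hyp} and the monotonicity of $m$, there is $K_0\ge1$ such that $m(\rho)\ge ce^{-K_0\sqrt\rho}$ for all $\rho$. Set $K=16K_0^2+8$.

For $0<v_0\le1$, let $p_1=\int_{v\ge v_0}[v,v]\,\mu(dv)$. Integrating \eqref{pot} gives a potential $\Pi_1$, which is integrable in $\rho$ because $\E\{V\}<\infty$. Whatever the value of $v_0$,
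\begin{equation}\label{step1}
p_1\ge\frac m{2\pi},\qquad\partial_\rho^2\Pi_1\ge\frac m{4\pi},\qquad\Gamma_1=0 .
\end{equation}

\emph{Step 2: the margin.} Let $p_2=\sum_{j\ge1}e^{-4K_0^2j}\Sigma_j$, with potential $\Pi_2$ obtained from \eqref{pot}. The components of $\Sigma_j$, their potentials, and the first two $\rho$-derivatives of these potentials are bounded by $Ce^{-\rho/(6j)}$. Since $2K_0^2j+\rho/(6j)\ge K_0\sqrt\rho$,
\[
|p_2|_*+|\Pi_2|+|\partial_\rho^2\Pi_2|\le Ce^{-K_0\sqrt\rho}\le Cm(\rho).
\]
Every $\Gamma_{\Sigma_j}$ is nonpositive. Keeping only $j=\lceil|y|\rceil$ and using \eqref{margin}, we get
\[
\Gamma_2\le-c\,e^{-(4K_0^2+2)|y|}\min(1,\psi^2)=-c\,e^{-K|y|/4}\min(1,\psi^2).
\]
Fix $\varepsilon>0$ such that $\varepsilon|p_2|_*$ and $\varepsilon|\partial_\rho^2\Pi_2|$ are both at most $m/(8\pi)$. By \eqref{step1} and Lemma \ref{absorb}, there is $\delta>0$, independent of $v_0$, with the following property.
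\begin{quote}
(P) If $r$ is real, balanced and even in each variable, and $\|r\|\le2\delta$, then $p_1+\varepsilon p_2+r$ has a potential with $\partial_\rho^2\Pi\ge0$ and $\Gamma\le0$.
\end{quote}

\emph{Step 3: the narrow components.} Let $p_3=\int_{v<v_0}\Delta_v\,\mu(dv)$. Each component of $\Delta_v$ has norm at most $Cv^{-(I+1)/2}$, with $C$ independent of $v_0$. By hypothesis, $\E\{V^{-(I+1)/2};\,V<v_0\}\to0$ as $v_0\to0$. Fix $v_0$ such that $\|p_3\|\le\delta$ and $|p_3|_*\le m/(8\pi)$. The function $p_0=p_1+\varepsilon p_2+p_3$ has $x$-marginal $f_X$, and \eqref{step1} gives
\[
p_0\ge\tfrac12p_1,\qquad|p_0|_*\le\tfrac32p_1 .
\]

\emph{Step 4: the jammer.} In our units $P_A\le1$, so \eqref{noise} implies $\E\{e^{|N|/\kappa}\}\le2$. The function $p_0$ is a superposition of the balanced blocks $[v,v]$, $\Sigma_j$ and $\Delta_v$. Give these blocks the scales $\ell=v$, $\ell=j$ and $\ell=1$, respectively. Then $\ell\ge v_0$, and every component of a block satisfies $\ell\le s\le4\ell$.

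Multiply the transform of each block by $M_\ell$, and call the resulting superposition $q$. Define $p$ by $\hat p=\hat qF_N$. The weight $1+v^{-(I+1)/2}$ is integrable against the absolute coefficients of $p_0$. Hence Lemma \ref{deconv}(ii) gives
\[
\|p-p_0\|\le C\kappa^2,\qquad
|q-p_0|\le C\kappa^2\big(|p_0|_*+e^{-K\sqrt\rho}\big)\le C\kappa^2p_1 .
\]
Fix $\kappa$ so small that $\|p-p_0\|\le\delta$ and $0\le q\le2p_1$. Since $M_\ell(\omega,0)=1$, the $x$-marginal of $q$ is $f_X$. So $q$ is the density of a square integrable pair $(X,Z)$, and $p$ is the density of $(X,Z+N)$.

By Lemma \ref{deconv}(i) and the product rule, multiplying its transform by $F_NM_\ell$ keeps each block balanced and even in each variable. The changes to the blocks are integrable in $\|\cdot\|$, so $p-p_0$ is balanced and even as well. Now apply (P) to $r=p_3+p-p_0$. It shows that $p$ satisfies the conditions of Lemma \ref{dual}. Thus $(X,Z+N)$ is linearizing, and Lemma \ref{lower} gives the saddle point.
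\end{proof}

For two standard sources, the resulting class of channel noises cannot be enlarged.

\begin{theorem}\label{iff}
Let $X$ be Laplace or logistic, and fix $P_T$ and $N$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\E\{e^{t|N|}\}<\infty$ for some $t>0$.
\item[(b)] The code \eqref{code} belongs to a saddle point for all sufficiently large $P_A$.
\item[(c)] The code \eqref{code} belongs to a saddle point for some $P_A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a) and take $\beta_0=1$ in Theorem \ref{robust}. For large $P_A$ we have $\beta\ge1$, and \eqref{noise} holds by dominated convergence. This gives (b), which implies (c).

Assume (c). The decoder at a saddle point is a conditional mean. Taking $\gamma=1$, we see that $U=(\alpha_TX+Z)+N$ is a constant multiple of $\E\{X\mid U\}$. Since $X$ has an exponential moment, so does $U$, by Jensen's inequality. The two summands of $U$ are independent, so Fubini's theorem gives (a).
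\end{proof}

\begin{remark}
Dependence on the source is essential in Theorem \ref{robust}. An independent jammer can enforce $D_L$ only under \eqref{old}, which requires $|F_N(\nu)|\ge F_X^\beta(\alpha_T\nu)$. For Laplace, logistic and Student sources, $F_X$ is positive and decays at most exponentially. So the requirement fails at all power levels when $N$ is nondegenerate and Gaussian or uniform. For these pairs, under the hypotheses of Theorem \ref{robust}, every optimal jammer depends on the source.
\end{remark}

\section{Discussion}

The principle proposed in \cite{arb13} is that the jammer should force the transmitter and receiver to be linear. We have proved that a source-dependent jammer can do so in two settings. One is a source in $\mathcal C$ under the elliptical matching condition. The other is a Gaussian scale mixture satisfying \eqref{hyp}, with any channel noise that has an exponential moment and a sufficiently strong jammer. In both, the value of the game is exactly $D_L$.

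Several questions remain open. Our results do not determine the value for every source that satisfies \eqref{old}. In particular, they do not determine it for asymmetric sources. For the uniform source with $N=0$, they place it only between $(9/\pi^2)D_L$ and $D_L$. We have not computed the threshold in Theorem \ref{robust}, and that theorem does not cover a Gaussian source with non-Gaussian channel noise. Finally, it would be natural to revisit the vector problem of \cite{ar13} with source-dependent jammers.

\end{document}
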